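\documentclass[12pt]{amsart}

\usepackage[margin = 1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cost}{cost}

\title{One bar code determines a generic Riemannian manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

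\begin{document}

\begin{abstract}
The short bars in the bar code of a random sample are usually treated as noise. Bubenik, Hull, Patel and Whittle gave evidence that they record the curvature of a surface of constant curvature. We prove that for a generic space they record everything. From the short Vietoris--Rips bars in degrees $0$ and $1$ of a single sample, we construct a consistent estimator of a generic closed Riemannian manifold of any dimension $d\geq 2$, together with its sampling density. For an arbitrary smooth metric, the same bars consistently estimate the distribution of the curvature tensor and of any finite number of its covariant derivatives. For uniform samples we also prove a converse: at polynomial precision, the short bars determine these distributions, the volume, and nothing else. In particular, they fail to separate two closed real analytic manifolds exactly when the manifolds have equal volumes and isometric universal covers.
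\end{abstract}

\maketitle

\section{Introduction}

Persistent homology summarizes a finite metric space by a collection of intervals, its \emph{bar code}. For points sampled densely from a manifold, a few long bars record the homology of the manifold. The remaining bars are short, and there are theorems suggesting that they say little about the underlying space. For example, the limiting distribution of their death-to-birth ratios is universal~\cite{BS,LBS}.

Bubenik, Hull, Patel and Whittle~\cite{BHPW} argued that short bars do carry geometry. They proved that the most persistent triangle in a surface of constant curvature $K$ determines $K$. They also showed by experiment that $K$ can be learned from persistence landscapes averaged over many samples, and they proposed this as a general approach to inverse problems.

Here we consider the general form of their question. The space is an unknown Riemannian manifold, the sampling density is unknown, and there is only one sample. We determine how much of the geometry can be recovered from the short bars.

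\subsection{Main results: short bars determine geometry}

Let $(M,g)$ be a complete, connected, smooth Riemannian manifold of dimension $d\geq2$. Let $f$ be a bounded probability density on $M$ with compact support. Let $X_n$ consist of $n$ independent points with density $f$, with their geodesic distances. Throughout, $r=r_n$ is a sequence of scales with
\begin{equation}\label{eq:scale}
 nr^d\to0 \qquad\text{and}\qquad nr^d\geq \frac1{\log n}.
\end{equation}
The \emph{short bar code} $\B_r(X_n)$ is the Vietoris--Rips bar code of $X_n$ in degrees $0$ and $1$, restricted to the parameter interval $[0,r)$. Note that $r$ is much smaller than the typical distance from a sample point to its nearest neighbor.

\begin{theorem}\label{thm:manifold}
There is a rule, depending only on $d$, $n$ and $r$, which assigns to each bar code a closed Riemannian manifold with a probability density and has the following property. Every closed connected $d$-manifold $M$ has a $C^\infty$-open and dense set of metrics $g$ such that, for every positive Lipschitz density $f$, the space assigned to $\B_r(X_n)$ converges in probability to $(M,g,f\vol)$ in the Gromov--Hausdorff--Prokhorov distance. With probability tending to one it is diffeomorphic to $M$.
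\end{theorem}

We will deduce this from a result that holds for every metric. The \emph{curvature $k$-jet} $j_k(\xi)$ at $\xi\in M$ is the tuple $(R,\nabla R,\dots,\nabla^kR)$ at $\xi$, up to the choice of orthonormal frame. It lies in a metric space $\J_k$ that depends only on $d$ and $k$. Since a jet determines the jets of lower order, it is enough to consider large $k$.

\begin{theorem}\label{thm:curvature}
There is $k_0=k_0(d)$ such that for each $k\geq k_0$ there are an integer $v\geq 2$ and a rule, depending only on $d$, $k$, $n$ and $r$, which assigns to each bar code $\B$ a finite measure $\hat\kappa(\B)$ on $\J_k$ and has the following property. For every $(M,g)$ and $f$,
\[
 \hat\kappa(\B_r(X_n))\longrightarrow (j_k)_*(f^v\vol)
\]
weakly, in probability. The convergence is uniform over all bar codes within bottleneck distance $r^{k+4}$ of $\B_r(X_n)$.
\end{theorem}

For closed $M$ put $\kappa_k(M)=(j_k)_*\vol$. If the sample is uniform, the limit above is $\vol(M)^{-v}\kappa_k(M)$, and its total mass gives $\vol(M)$. So one short bar code estimates $\kappa_k(M)$. It therefore estimates the distribution of the sectional curvature, the Euler characteristic, and each heat invariant. In the setting of~\cite{BHPW}, which is that of disks of constant curvature, the proof gives the following.

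\begin{corollary}\label{cor:constant}
For every $A>0$ there is an estimator $\hat K$, computed from $\B_r(X_n)$, such that if $M$ has constant curvature $K$ then $\Prob(|\hat K-K|\leq n^{-A})\to1$ for every $f$.
\end{corollary}

The next theorem says that the measures $\kappa_k(M)$ are all that the short bars determine. We write $d_B$ for the bottleneck distance.

\begin{theorem}\label{thm:dichotomy}
Let $X_n$ and $X_n'$ be uniform samples from closed connected Riemannian $d$-manifolds $M$ and $M'$.
\begin{enumerate}
\item[(a)] If $\kappa_k(M)=\kappa_k(M')$ for all $k$, then for every $A>0$ the samples can be coupled so that $\Prob\big(d_B(\B_r(X_n),\B_r(X_n'))\leq n^{-A}\big)\to1$.
\item[(b)] Otherwise there is $A>0$ for which this probability tends to $0$ under every coupling.
\end{enumerate}
If $M$ and $M'$ are real analytic, then case \textup{(a)} occurs if and only if they have equal volumes and isometric universal covers.
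\end{theorem}

Thus one short bar code separates any two non-isometric simply connected closed analytic $d$-manifolds. It does not separate two hyperbolic surfaces of the same genus, so Theorem~\ref{thm:manifold} cannot hold for all metrics in a way that is stable under perturbations of size $n^{-A}$.

\subsection{A framework for reading unlabeled bars: rigid clusters}

The endpoints of the bars are distances between sample points, but the bar code does not say which points. We will recover some of this lost information by searching for clusters of one special shape.

We construct a graph $G$, a cubical grid braced by diagonals, with three properties. First, for an open set of positions of its vertices, the length of every edge is an endpoint of a bar. A sample contains $n^{1-o(1)}$ isolated clusters in such positions. Second, the edge lengths of such a cluster determine the curvature $k$-jet at its location, and they satisfy many further relations up to an error of order $r^{k+3}$. Third, cutting $G$ into $s\geq2$ pieces destroys at least $cs$ independent relations, where $c>0$ does not depend on the size of the grid.

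The estimator looks for tuples of endpoints that satisfy the relations. The danger is that endpoints from unrelated parts of the manifold satisfy them by accident. There are roughly $n^s$ tuples assembled from $s$ unrelated pieces. By the third property, each passes the test with probability $O(r^{cks/2})$. We can therefore choose $k$ large enough to exclude all of them, and afterward choose the grid large enough to detect $k$-jets.

\subsection{Scope and expected impact}

These results show that discarding short bars can discard a complete description of the space. They are consistent with universality, because the information lies in relations among many bars and the universality theorems concern the limiting distribution of a single bar.

Our results concern the information in a bar code and do not give a practical algorithm. The estimator in Theorem~\ref{thm:curvature} examines polynomially many tuples and needs only $O(\log n)$ digits of each endpoint, but the exponents and constants are enormous. We make no claim about average persistence landscapes or about the ordinal data that were also studied in~\cite{BHPW}.

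\subsection{Related work}

G\'omez and M\'emoli~\cite{GM} proved that the set of Vietoris--Rips bar codes of all four-point subsets of a model surface determines its curvature. Turke\v{s}, Mont\'ufar and Otter~\cite{TMO} extended the experiments of~\cite{BHPW}. Solomon, Wagner and Bendich~\cite{SWB} recover a finite metric space from the bar codes of many labeled subsets. Scalar curvature, and the manifold itself, can be estimated from labeled pairwise distances~\cite{HB,FILN}. Above the percolation threshold, manifolds can be distinguished by their random geometric graphs~\cite{DGM}. We know of no earlier consistent estimator of a Riemannian manifold, or of a nonconstant curvature tensor, from a bar code.

The closest work is that of Beers, Harrington, Leygonie, Lim and Theran~\cite{BHLLT}. They proved that a generic Euclidean point cloud is determined by its Vietoris--Rips bar code if the graph of edges appearing in the bar code is globally rigid. The idea of applying rigidity theory to this graph is theirs. It rests on the theory of unlabeled distances developed in~\cite{BK,GTT}, and we will use the strengthening in~\cite{GGJ}. Searching an unlabeled list of Euclidean lengths for tuples that satisfy a relation is also a known method~\cite{GGTZ}. In our setting the graph has many components, the ambient metric ranges over an infinite-dimensional space, and the relations hold only approximately. We also use three classical tools: the bracing of grids~\cite{BC}, the projective invariance of stresses (see~\cite{CG}), and the Mayer expansion~\cite{Penrose}.

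\section{Background}

In this section we collect what we need from persistent homology, Riemannian geometry and rigidity theory. General references are~\cite{EH}, \cite{KN} and~\cite{CG,Whiteley}, respectively. The letter $C$ and the $O(\cdot)$ notation denote constants that may depend on $d$, $k$, the manifolds and the densities, but not on $n$. Estimates are asserted for sufficiently large $n$.

\subsection{Short bar codes}

The Vietoris--Rips complex of a finite metric space $X$ at scale $t$ consists of the subsets of diameter at most $t$. We use unreduced homology with coefficients in a fixed field. To form $\B_r(X)$, intersect each bar in degrees $0$ and $1$ with $[0,r)$.

The \emph{$r$-graph} of $X$ joins pairs at distance less than $r$. The short bar code of $X$ is the disjoint union of the short bar codes of the components of its $r$-graph. Two bar codes satisfy $d_B\leq\eta$ if in each degree there is a partial matching of their bars which moves endpoints by at most $\eta$ and covers all bars longer than $2\eta$. All of our bar codes have finitely many bars.

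\begin{lemma}\label{lem:endpoints}
Almost surely, every endpoint in $\B_r(X_n)$ other than $0$ and $r$ is the distance between a unique pair of sample points, and it is an endpoint of at most $C$ bars.
\end{lemma}

\begin{proof}
The distances below $r$ are almost surely distinct, which gives the first claim. When an edge of length $t$ appears, the relative homology in degree $j$ of the new complex modulo the old one is the reduced homology in degree $j-2$ of the link of the edge. By the long exact sequence, the number of endpoints at $t$ in degrees $0$ and $1$ is at most one if the link is empty. Otherwise it is at most the number of components of the link. Points from different components are more than $t$ apart and lie in a ball of radius $t$. Comparing volumes bounds their number.
\end{proof}

\subsection{Curvature jets}

For an orthonormal frame $u\colon\R^d\to T_\xi M$, let $J_k(u)\in T_k=\bigoplus_{j=0}^k(\R^d)^{\otimes(4+j)}$ be the components of $(R,\dots,\nabla^kR)$ in this frame. Let $\J_k=T_k/O(d)$ with the quotient metric. Then $j_k(\xi)$ is the class of $J_k(u)$. The Taylor polynomial of degree $k+2$ of $g$ in the normal coordinates defined by $u$ is a universal function of $J_k(u)$~\cite[Appendix II]{ABP}.

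Let $\PP$ be the vector space of polynomials $P(a,b)=P(b,a)$ on $\R^d\times\R^d$ of degree at most $k+4$ in which every monomial has degree at least $2$ in $a$ and at least $2$ in $b$. Fix a norm on $\PP$. For $\eps>0$ write $P^\eps(a,b)=\eps^{-2}P(\eps a,\eps b)$.

\begin{lemma}\label{lem:taylor}
There is $P_u\in\PP$, depending continuously on $u$, such that
\[
 \eps^{-2}\dist(\exp(\eps ua),\exp(\eps ub))^2=|a-b|^2+P_u^\eps(a,b)+O(\eps^{k+3}).
\]
The estimate holds in $C^1$ on bounded sets of $(a,b)$, uniformly for frames over a compact set. There is an $O(d)$-equivariant polynomial map $\Theta\colon\PP\to T_k$, independent of $M$, with $\Theta(P_u)=J_k(u)$. Its $j$th component depends only on the terms of degree at most $j+4$.
\end{lemma}

\begin{proof}
The function $h(a,b)=\dist(\exp ua,\exp ub)^2$ is smooth and symmetric near the origin. We have $h(0,b)=|b|^2$, and the first variation formula gives $\partial_ah(0,b)=-2b$. So $h(a,b)-|a-b|^2$ has no Taylor terms of degree less than $2$ in $a$, and by symmetry none of degree less than $2$ in $b$. Let $P_u$ be its Taylor polynomial of degree $k+4$. The estimate is Taylor's theorem.

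In these coordinates $g_{ij}(a)=-\frac12\partial_{a_i}\partial_{b_j}h(a,b)|_{b=a}$. For any $P\in\PP$, apply this formula to $|a-b|^2+P(a,b)$ to obtain a metric near the origin with $g_{ij}(0)=\delta_{ij}$. Let $\Theta(P)$ be its curvature $k$-jet at the origin. The remaining claims hold because $\nabla^jR$ at the origin is a polynomial in the derivatives of the metric of order at most $j+2$.
\end{proof}

Note that $P_u^\eps=O(\eps^2)$.

\subsection{Rigidity of graphs}

Let $G=(V,E)$ be a simple graph. A \emph{configuration} is a point $p\in(\R^d)^V$. It is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$. Let
\[
 m_G(p)=\big(|p_x-p_y|^2\big)_{xy\in E}\in\R^E.
\]
We give $\R^E$ the maximum norm, and a subscript $F\subset E$ denotes projection to $\R^F$.

The \emph{rank} $\rk F$ is the rank of the differential of $p\mapsto m_G(p)_F$ at a generic point. It defines a matroid on $E$. A \emph{stress} on $F$ at $p$ is a vector $\omega\in\R^F$ with $\sum_y\omega_{xy}(p_x-p_y)=0$ for every vertex $x$. Equivalently, it annihilates the image of this differential. At a generic point the stresses on $F$ form a space $\Omega(F)$ of dimension $|F|-\rk F$.

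A \emph{circuit} is a minimal dependent set of edges. Each of its vertices has degree at least $d+1$. At a generic point it has a unique stress up to scale, which is nonzero on every edge. By Cramer's rule we may take this stress $\omega(p)$ to be a polynomial in $p$ with rational coefficients.

A graph with more than $d$ vertices is \emph{rigid} if $\rk E=d|V|-\binom{d+1}2$. This holds if, at some affinely spanning configuration, the kernel of $dm_G$ consists of infinitesimal isometries. Adding a vertex with at least $d$ edges preserves rigidity. So does taking the union of two rigid graphs with at least $d$ common vertices. A graph is \emph{globally rigid} if, for generic $p$, the equation $m_G(q)=m_G(p)$ implies that $q$ is congruent to $p$.

\begin{theorem}[{\cite[Theorem 4.3]{Tanigawa}}]\label{thm:tanigawa}
If $G-x$ is rigid for every vertex $x$, then $G$ is globally rigid.
\end{theorem}

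For $F\subset E$, an \emph{$F$-graph} is a simple graph $H$ without isolated vertices, together with a bijection between its edges and $F$. Then $m_H$ takes values in $\R^F$. We identify $F$-graphs that are isomorphic by a map preserving the labels, so there are finitely many. The \emph{measurement variety} $\mathcal M_H\subset\mathbb C^F$ is the Zariski closure of the image of $m_H$. It is defined over $\mathbb Q$.

\begin{theorem}[{\cite[Theorems 2.19 and 3.6]{GGJ}}]\label{thm:ggj}
Let $d\geq2$ and let $G$ be globally rigid with at least $d+2$ vertices. If $H$ is an $E$-graph with $\mathcal M_H=\mathcal M_G$, then $H=G$.
\end{theorem}

\section{Persistence of braced grids}

In this section we construct the graph $G$ and prove the three properties described in the introduction.

\subsection{Braced grids and their rigidity}

For $i<j$ and $z\in\Z^d$, the \emph{square of type $(i,j)$ with base $z$} has vertices $z$, $z+e_i$, $z+e_j$ and $z+e_i+e_j$. The \emph{radial diagonal} of a square of type $(1,2)$ joins its vertex nearest the origin to its vertex farthest from the origin.

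For each pair $i<j$ with $j\geq3$, choose two multiples $b_{ij},b_{ij}'$ of $5^d$ in $[0,d^25^d)$, with all of these numbers distinct. Fix a prime $Q>(d^2+1)5^d$ and let $\sigma(z)=\sum_i5^{i-1}z_i$. A square of type $(i,j)$ with $j\geq 3$ and base $z$ is \emph{marked} if $\sigma(z)$ is congruent to $b_{ij}$ or $b_{ij}'$ modulo $Q$. Its \emph{marked diagonal} joins $z$ to $z+e_i+e_j$. If $d=2$ there are no marked squares.

The bases of distinct marked squares differ by at least $3$ in some coordinate. Indeed, suppose that marked squares have bases $z,z'$ and residues $b,b'$, with $|z-z'|_\infty\leq2$. Then $|\sigma(z-z')|<5^d/2$. The integer $\sigma(z-z')-(b-b')$ is divisible by $Q$ and smaller than $Q$ in absolute value, so it is zero. Hence $b=b'$ and $\sigma(z-z')=0$. The first equation says that the types agree, and the second forces $z=z'$.

For $L\geq Q+1$, the \emph{braced grid} $G=(V,E)$ has vertex set $V=\{-L,\dots,L\}^d$. Its edges are the pairs at distance one, called \emph{unit edges}, together with the radial diagonals and the marked diagonals contained in $V$. Every vertex has degree at most $2d+5$. A \emph{large box} is a product of $d$ intervals of integers, each with at least $Q+1$ elements.

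\begin{lemma}\label{lem:box}
Every large box in $V$ induces a rigid subgraph of $G$.
\end{lemma}

\begin{proof}
Place the vertices at their lattice positions and let $w$ be a vector field on the box that preserves edge lengths to first order. Write $\partial_iw(z)=w(z+e_i)-w(z)$. The unit edges give $\partial_iw_i=0$. Given this, either diagonal of the square of type $(i,j)$ with base $z$ imposes the equation
\begin{equation}\label{eq:shear}
 \partial_jw_i(z)=-\partial_iw_j(z).
\end{equation}

Fix a lattice plane of type $(i,j)$ in the box. In this plane the left side of~\eqref{eq:shear} depends only on $z_j$ and the right side only on $z_i$. As in~\cite{BC}, form a bipartite graph on the values of $z_i$ and the values of $z_j$, with one edge for each square that has a diagonal in $G$. We claim that it is connected. For type $(1,2)$ it is complete. For the other types, both sides contain every residue modulo $Q$, so every vertex has a neighbor. In two steps we can pass from $z_i$ to any $z_i'$ with $5^{i-1}(z_i'-z_i)\equiv b_{ij}'-b_{ij}$. This residue is nonzero and $Q$ is prime, so the claim follows.

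Hence on each such plane both sides of~\eqref{eq:shear} equal one constant. Call it $A_{ji}(z)$. Then $A_{ji}=-A_{ij}$, and $A_{ji}$ does not depend on $z_i$ or $z_j$. For distinct $i,j,l$, the quantity $\partial_lA_{ji}=\partial_l\partial_jw_i$ is symmetric in $l,j$ and antisymmetric in $j,i$, so it vanishes. Thus $A$ is a constant antisymmetric matrix and $w$ is an infinitesimal isometry.
\end{proof}

For $z\in V$ let $V_z=\{x\in V:|x-z|_\infty\leq Q+1\}$.

\begin{lemma}\label{lem:delete}
If $U=V$ or $U=V_z$, then $U\setminus\{z\}$ induces a rigid subgraph of $G$.
\end{lemma}

\begin{proof}
We will use only Lemma~\ref{lem:box}, the unit edges and the radial diagonals. These are unaffected by changing the signs of coordinates, so assume that all $z_i\geq0$. The slabs $\{x\in U:x_i<z_i\}$ are large boxes, and any two of them meet in a large box. So their union is rigid. We add the remaining vertices $x\neq z$ in order of increasing $\sum_ix_i$.

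If $z_1,z_2\geq1$, then $x$ has the $d+1$ neighbors $x-e_1,\dots,x-e_d$ and $x-e_1-e_2$. At most one of them is $z$ and the others are already present. So rigidity is preserved.

Now suppose that $z_i=0$ for $i=1$ or $i=2$. The slab $\{x\in U:x_i>0\}$ is a large box that meets $\{x\in U:x_j<z_j\}$ in a large box for $j\neq i$. Include it at the start. Each remaining $x$ has $x_i=0$, and we argue as before with its neighbors $x-e_1,\dots,x-e_d$ and $x+e_i$.
\end{proof}

\begin{corollary}\label{cor:rigid}
The braced grid is rigid and globally rigid. Any two edges at a vertex $z$ lie in a circuit whose vertices are in $V_z$.
\end{corollary}

\begin{proof}
The first statement follows from Lemmas~\ref{lem:box} and~\ref{lem:delete} and Theorem~\ref{thm:tanigawa}. Deleting a neighbor of $z$ leaves a rigid graph, so $z$ has degree at least $d+1$. Choose $d+1$ edges at $z$ that include the given two, and add them to a basis of the rigid graph on $V_z\setminus\{z\}$. The result has too many edges to be independent. A circuit in it must use an edge at $z$, and therefore uses all $d+1$ of them.
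\end{proof}

\subsection{The cost of cutting a grid}

For a partition of $E$ into nonempty parts $E_1,\dots,E_s$, define
\[
 \cost=\rk E_1+\dots+\rk E_s-\rk E.
\]
Let $c=(2d+5)^{-1}(4Q+5)^{-d}$. It will be essential that $c$ does not depend on $L$.

\begin{proposition}\label{prop:cost}
Every partition with $s\geq2$ has $\cost\geq cs$. Furthermore, given $D\geq 1$, the following holds for all sufficiently large $L$. Every partition with $\cost<2D$ has a part containing $D$ vertex-disjoint circuits that avoid the vertex $0$.
\end{proposition}

\begin{proof}
The cost is the codimension of $\bigoplus_i\Omega(E_i)$ in $\Omega(E)$. Call a circuit \emph{split} if it is not contained in one part. Let $\omega_1,\dots,\omega_t$ be the stresses of vertex-disjoint split circuits $F_1,\dots,F_t$, and suppose that $\sum_la_l\omega_l\in\bigoplus_i\Omega(E_i)$. The restriction of this sum to $E_i$ is a stress. Since the circuits are vertex-disjoint, so is its restriction to $E_i\cap F_l$. This set is a proper subset of a circuit, so the restriction is zero. Hence every $a_l$ is zero. We conclude that $\cost\geq t$.

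Let $T$ be the set of vertices incident to at least two parts. Since $G$ is connected and $s\geq2$, every part has an edge at a vertex of $T$. Thus $|T|\geq s/(2d+5)$. We can greedily choose at least $|T|/(4Q+5)^d$ vertices $z\in T$ for which the sets $V_z$ are disjoint. By Corollary~\ref{cor:rigid}, each of these sets contains a split circuit. So $\cost\geq cs$.

For large $L$, Corollary~\ref{cor:rigid} provides more than $2D+2D^2/c$ vertex-disjoint circuits that avoid $0$. If $\cost<2D$, then fewer than $2D$ of them are split and $s<2D/c$. So some part contains $D$ of them.
\end{proof}

\subsection{The bar code of a braced grid}

Call a metric on $V$ \emph{adapted} if it satisfies the following open conditions.
\begin{enumerate}
\item[(i)] Unit edges have lengths in $(0.99,1.01)$, diagonals of squares have lengths in $(1.4,1.43)$, and all other distances exceed $1.6$.
\item[(ii)] The marked diagonals and both diagonals of each square of type $(1,2)$ are shorter than all other diagonals.
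\item[(iii)] In each square of type $(1,2)$ the radial diagonal is the shorter one.
\end{enumerate}

\begin{lemma}\label{lem:adapted}
Some configuration in $\R^d$ induces an adapted metric.
\end{lemma}

\begin{proof}
We take $p_x=x+tw(x)$ with $t>0$ small, so that (i) holds. The squared distance between $p_x$ and $p_y$ is $|x-y|^2+2t\,(w(x)-w(y))\cdot(x-y)+O(t^2)$. Call this inner product the \emph{rate} of the pair. It suffices to arrange (ii) and (iii) for the rates.

Start with $w(x)=-2(x_1e_1+x_2e_2)$. For each marked square in $V$, of type $(i,j)$ and with base $z$, let $\pi$ be the projection of $e_i+e_j$ to the span of $e_3,\dots,e_d$. Add $\pi$ to $w(z)$ and subtract it from $w(z+e_i+e_j)$. All diagonals of type $(1,2)$ and all marked diagonals now have rate $-4$. Since marked squares are far apart, any other diagonal has at most one modified endpoint. Its rate is at least $-3$ if $i\leq2$ and at least $-2$ if $i\geq3$. This gives (ii).

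Finally, add $-\theta(x_1x_2^2e_1+x_1^2x_2e_2)$ to $w$, with $\theta>0$ small enough to preserve (ii). In a square of type $(1,2)$ with center $a$, the rate of the diagonal in direction $e_1+e_2$ minus the rate of the other diagonal becomes $-8\theta a_1a_2$. The first diagonal is radial exactly when $a_1a_2>0$. This gives (iii).
\end{proof}

\begin{proposition}\label{prop:bars}
Give $V$ an adapted metric whose distances below $3/2$ are distinct. Then the length of each edge of $G$ is an endpoint of exactly one bar of $\B_{3/2}(V)$, and that bar is longer than $1/3$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the graph of unit edges. It has no triangles, so below scale $1.4$ the Vietoris--Rips complex is a subgraph of $\Gamma$. Each unit edge either ends one bar in degree $0$ or starts one bar in degree $1$.

At a scale $t\in[1.4,1.5]$ there are two kinds of triangles. The first has two unit edges and a diagonal, and lies in a square. The second has three diagonals. Its vertices have a common neighbor in $\Gamma$, so its boundary is a sum of boundaries of triangles of the first kind. It follows that the homology in degree $1$ is the cycle space of $\Gamma$ modulo the boundaries of the squares that have a diagonal of length at most $t$. In particular, no bar in degree $1$ starts in this range.

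The boundaries of the marked squares and of the squares of type $(1,2)$ are linearly independent. Indeed, each marked square has an edge in a direction $e_j$ with $j\geq3$ that lies in none of the other squares of this collection. The squares of type $(1,2)$ form disjoint planar grids. By (ii) and (iii), each diagonal of $G$ is the first diagonal of its square, and when it appears only squares of this collection have been filled. So it ends exactly one bar. The bound on the lengths follows from (i).
\end{proof}

\subsection{Edge lengths detect curvature jets}

We will show next that stresses detect every polynomial in $\PP$. This is the step at which it matters that $d\geq2$.

\begin{lemma}\label{lem:detect}
Let $F$ be a circuit with stress $\omega(p)$, and let $P\in\PP$ be nonzero. Then the polynomial $p\mapsto\sum_{xy\in F}\omega_{xy}(p)P(p_x,p_y)$ is not identically zero.
\end{lemma}

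\begin{proof}
Suppose that it is. Fix a generic $p$ and write $\omega=\omega(p)$. For small $a\in\R^d$ let $h_x=1+a\cdot p_x$. The configuration $(p_x/h_x)$ has the stress $(\omega_{xy}h_xh_y)$, because
\[
 \sum_y\omega_{xy}(h_yp_x-h_xp_y)=p_x\sum_y\omega_{xy}\,a\cdot(p_y-p_x)+h_x\sum_y\omega_{xy}(p_x-p_y)=0.
\]
Near $p$ the stress is unique up to scale. Let $P^{ij}$ be the part of $P$ of bidegree $(i,j)$. Our assumption gives the identity
\[
 \sum_{xy\in F}\ \sum_{i,j\geq2}\omega_{xy}\,P^{ij}(p_x,p_y)\,h_x^{1-i}h_y^{1-j}=0
\]
for small $a$, and hence as an identity of rational functions of $a$.

Fix an edge $xy$. Since $d\geq2$ and $p$ is generic, $p_x$ and $p_y$ are linearly independent and no other $p_z$ lies on the line through them. So there is a point $a$ where $h_x=h_y=0$ and all other $h_z$ are nonzero. Near this point, use $h_x$ and $h_y$ as two of the coordinates and expand the identity as a Laurent series. Only the edge $xy$ contributes terms with negative powers of both $h_x$ and $h_y$. Since $\omega_{xy}\neq0$, we get $P^{ij}(p_x,p_y)=0$ for all $i,j$. Generic configurations are dense, so $P=0$, a contradiction.
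\end{proof}

We now fix the parameters for the rest of the construction. Let $k\geq k_0=4d/c$, let $D=\dim\PP$, and choose $L$ as in Proposition~\ref{prop:cost}. Let $v=|V|$. By Lemma~\ref{lem:adapted} there is a generic adapted configuration. Translate it to obtain $p^*$ with $p_0^*=0$. The remaining coordinates of $p^*$ are algebraically independent. Put $\ell^*=m_G(p^*)$.

From now on, configurations of $G$ have $p_0=0$. Let $\Sigma$ be the affine space of configurations through $p^*$ that is orthogonal to the orbit $O(d)p^*$. It has dimension $\rk E$. Define
\[
 \Psi\colon\Sigma\times\PP\to\R^E,\qquad \Psi(p,P)=\big(|p_x-p_y|^2+P(p_x,p_y)\big)_{xy\in E}.
\]
Call $A\subset E$ \emph{sufficient} if $\rk A=\rk E$ and $A$ contains $D$ vertex-disjoint circuits that avoid $0$. The set $E$ itself is sufficient.

\begin{proposition}\label{prop:model}
There is a compact convex neighborhood $N$ of $(p^*,0)$ in $\Sigma\times\PP$ on which $\Psi_A$ is bi-Lipschitz for every sufficient $A$.
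\end{proposition}

\begin{proof}
There are finitely many $A$, so it is enough to show that each $\Psi_A$ has injective differential at $(p^*,0)$. Take $D$ circuits in $A$ as in the definition. Each defines a linear functional $P\mapsto\sum\omega_{xy}(p)P(p_x,p_y)$ on $\PP$. By Lemma~\ref{lem:detect}, the functionals obtained by moving the vertices of any one circuit span the dual of $\PP$. The circuits are vertex-disjoint, so we can place them one at a time so that the $D$ functionals are independent. Their determinant in a rational basis of $\PP$ is therefore a nonzero polynomial in $p$ with rational coefficients. It does not involve $p_0$, so it is nonzero at $p^*$.

Suppose that $(\dot p,P)$ is in the kernel of the differential. Pairing with the $D$ stresses eliminates $\dot p$ and shows that $P=0$. Since $A$ has full rank, $\dot p$ is then an infinitesimal isometry fixing the origin. It is tangent both to the orbit and to $\Sigma$, so it is zero.
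\end{proof}

\section{Estimating geometry from one bar code}

In this section we prove Theorem~\ref{thm:curvature}, Corollary~\ref{cor:constant} and Theorem~\ref{thm:manifold}. Put
\[
 \eps=\tfrac23r,\qquad \delta=\eps^{k+5/2},\qquad \lambda=n\eps^d.
\]
By~\eqref{eq:scale}, $\lambda\to0$, and every positive power of $\eps$ is eventually smaller than any fixed power of $\lambda$.

\subsection{The estimator}

For a connected $F$-graph $H$ we always pin one vertex, denoted $0$, at the origin. Then $m_H$ is a proper map. Choose $\rho>0$, depending only on $G$ and $p^*$ and the set $N$, so small that the following hold.
\begin{enumerate}
\item[(W1)] The coordinates of $\ell^*$ differ from each other, from $0$ and from $9/4$ by more than $4\rho$.
\item[(W2)] Every $q$ with $|m_G(q)-\ell^*|\leq3\rho$ is adapted. After applying an element of $O(d)$, it lies in $\Sigma$ and $(q,0)$ lies in a fixed compact subset of the interior of $N$.
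\item[(W3)] If $H$ is a connected $E$-graph and the image of $m_H$ comes within $3\rho$ of $\ell^*$, then it contains $\ell^*$.
\end{enumerate}
Condition (W2) can be met because $m_G$ is proper and $G$ is globally rigid. Condition (W3) can be met because the finitely many images are closed. Lemma~\ref{lem:density} will impose one more condition of this kind.

Given a bar code $\B$, list the numbers $(t/\eps)^2$, with multiplicity, where $t$ runs over the endpoints of the bars of length at least $\eps/4$. A \emph{match} is a choice of one entry of this list for each edge of $G$, such that the resulting vector $\hat\ell\in\R^E$ satisfies
\[
 |\hat\ell-\ell^*|<\rho\qquad\text{and}\qquad|\hat\ell-\Psi(p,P)|<\delta\ \text{ for some $(p,P)\in N$ with $|P|<\eps$}.
\]
Take the first such $(p,P)$ in a fixed dense sequence in $N$. The \emph{output} of the match is the class of $\Theta(P^{1/\eps})$ in $\J_k$. Let $\gamma$ be the Lebesgue measure of $Y=\{q:|m_G(q)-\ell^*|<\rho\}$. Define $\hat\kappa(\B)$ by placing mass $(\gamma n\lambda^{v-1})^{-1}$ at the output of each match.

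Call $\B$ \emph{admissible} if $d_B(\B,\B_r(X_n))\leq r^{k+4}$. In that case fix a matching of bars that realizes this bound. By (W1) and Lemma~\ref{lem:endpoints}, each entry of a match corresponds to a pair of sample points, and different edges of $G$ give different pairs. These pairs form a \emph{copy} of some $E$-graph $H$ in the sample. Each copy arises from at most $C$ matches. Let $\ell\in\R^E$ be the vector of squared edge lengths of the copy, divided by $\eps^2$. Then $|\ell-\hat\ell|=O(\eps^{k+3})$, so
\begin{equation}\label{eq:copy}
 |\ell-\ell^*|<2\rho\qquad\text{and}\qquad|\ell-\Psi(p,P)|<2\delta\ \text{ for some $(p,P)\in N$ with $|P|<\eps$}.
\end{equation}
This condition involves only the sample. We call the match \emph{true} if $H=G$ and \emph{false} otherwise.

\subsection{False matches}

Let $H$ be a connected $F$-graph with $h$ vertices, and assign independent points $\xi_x$ with density $f$ to its vertices. Suppose that all edges are shorter than $r$. Choose a frame $u$ at $\xi_0$ and write $\xi_x=\exp(\eps uq_x)$. Then $q$ lies in a fixed bounded set. By Lemma~\ref{lem:taylor}, the vector of rescaled squared lengths satisfies $\ell=m_H(q)+O(\eps^2)$ in $C^1$. On this event the joint law of the points is
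\begin{equation}\label{eq:law}
 \eps^{d(h-1)}\,(1+O(\eps^2))\prod_xf(\xi_x)\ d\!\vol(\xi_0)\,dq.
\end{equation}

\begin{lemma}\label{lem:density}
Let $H$ be as above and let $I\subset F$ be independent in the matroid of $G$. If $\rho$ is small enough, then for every Borel set $Z\subset\R^I$ with Lebesgue measure $|Z|$,
\[
 \Prob\big(|\ell-\ell_F^*|<2\rho\ \text{ and }\ \ell_I\in Z\big)\leq C\eps^{d(h-1)}|Z|.
\]
\end{lemma}

\begin{proof}
Since $I$ is independent, the image of $p\mapsto m_G(p)_I$ has nonempty interior. So the coordinates of $\ell_I^*$ are algebraically independent. The critical values of $q\mapsto m_H(q)_I$ form a semialgebraic set of measure zero defined over $\mathbb Q$. Such a set lies in a hypersurface defined over $\mathbb Q$. Hence $\ell_I^*$ is a regular value.

Near each point of the compact, possibly empty, set $m_H^{-1}(\ell_F^*)$, we can complete $m_H(q)_I$ to a coordinate system by adjoining some coordinates of $q$. Cover this set by finitely many balls on each of which the Jacobian matrix of such a system is close to a fixed invertible matrix. For small $\rho$, these balls cover $\{q:|m_H(q)-\ell_F^*|\leq3\rho\}$. This choice does not involve $M$. For small $\eps$, each system is still uniformly bi-Lipschitz on its ball when $m_H(q)_I$ is replaced by $\ell_I$. So the set of $q$ in question has measure at most $C|Z|$, uniformly in $u$. Now apply~\eqref{eq:law}.
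\end{proof}

\begin{proposition}\label{prop:disconnected}
If $H$ is a disconnected $E$-graph, then the expected number of copies of $H$ satisfying~\eqref{eq:copy} is $O(n^{-2})$.
\end{proposition}

\begin{proof}
Let the components of $H$ have edge sets $E_1,\dots,E_s$ and $h_1,\dots,h_s$ vertices. Choose a basis $I_i$ of each $E_i$ in the matroid of $G$. Fix an assignment of distinct sample indices to the vertices of $H$. The points in different components are independent. We claim that
\begin{equation}\label{eq:unlikely}
 \Prob\big(\text{\eqref{eq:copy} holds}\big)\leq C\,\delta^{\cost/2}\prod_{i=1}^s\eps^{d(h_i-1)}.
\end{equation}

First suppose that $\cost\geq2D$. The set $I=\bigcup_iI_i$ has $\rk E+\cost$ elements, and $N$ has dimension $\rk E+D$. So the $2\delta$-neighborhood of $\Psi_I(N)$ in $\R^I$ has measure at most $C\delta^{\cost-D}\leq C\delta^{\cost/2}$. By Lemma~\ref{lem:density} and independence, the law of $\ell_I$ on the event $|\ell-\ell^*|<2\rho$ has density at most $C\prod_i\eps^{d(h_i-1)}$. This gives~\eqref{eq:unlikely}.

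Now suppose that $\cost<2D$. By Proposition~\ref{prop:cost}, we may assume that $E_1$ contains $D$ vertex-disjoint circuits that avoid $0$. Let $I=\bigcup_{i\geq2}I_i$. The set $E_1\cup I$ has full rank, so there is $I'\subset I$ with $\rk E-\rk E_1$ elements such that $A=E_1\cup I'$ has full rank. Then $A$ is sufficient and $|I\setminus I'|=\cost$. By Proposition~\ref{prop:model}, once $\ell_A$ is given, condition~\eqref{eq:copy} confines $\ell$ to a ball of radius $C\delta$. Fix the points of the first component. By Fubini's theorem, the allowed values of $\ell_I$ form a set of measure at most $C\delta^{\cost}$. Apply Lemma~\ref{lem:density} to the other components. The probability that all edges of the first component are shorter than $r$ is at most $C\eps^{d(h_1-1)}$. This gives~\eqref{eq:unlikely} again.

There are at most $n^{h_1+\dots+h_s}$ assignments, and $\lambda\leq1$. By Proposition~\ref{prop:cost}, the expected number of copies is at most $Cn^s\delta^{cs/2}$. Since $\delta\leq n^{-k/d}$ and $k\geq4d/c$, this is at most $Cn^{-s}$.
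\end{proof}

We will use the fact that for a nonzero real polynomial $\phi$ there is $\theta>0$ such that $\{|\phi|\leq t\}$ meets any given bounded set in measure $O(t^\theta)$~\cite{CW}.

\begin{proposition}\label{prop:connected}
There is $\theta>0$ such that, if $H\neq G$ is a connected $E$-graph, then the expected number of copies of $H$ satisfying~\eqref{eq:copy} is $O(n\eps^\theta)$.
\end{proposition}

\begin{proof}
By (W3) we may assume that $\ell^*$ is in the image of $m_H$. A rational polynomial that vanishes on $\mathcal M_H$ then vanishes at $m_G(p^*)$, and hence on all of $\mathcal M_G$. So $\mathcal M_G\subset\mathcal M_H$. By Corollary~\ref{cor:rigid} and Theorem~\ref{thm:ggj} the inclusion is strict. Choose a rational polynomial $\phi$ that vanishes on $\mathcal M_G$ and for which $\phi\circ m_H$ is not identically zero.

If~\eqref{eq:copy} holds, then $m_H(q)$ is within $O(\eps)$ of $m_G(p)$. Thus $|\phi(m_H(q))|\leq C\eps$, which confines $q$ to a set of measure $O(\eps^\theta)$. The result follows from~\eqref{eq:law}.
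\end{proof}

\subsection{True matches}

A copy of $G$ is a tuple $(\xi_x)_{x\in V}$ of distinct sample points. As above, let $q$ be its rescaled normal coordinates at $\xi_0$. Let $Y_\pm=\{q:|m_G(q)-\ell^*|<\rho\pm\eps\}$. These sets are $O(d)$-invariant, so membership does not depend on the frame. Call a copy \emph{good} if $q\in Y_-$ and no other sample point is within distance $r$ of it.

\begin{lemma}\label{lem:true}
Let $\B$ be admissible.
\begin{enumerate}
\item[(a)] The copy given by a true match has $q\in Y_+$. For a suitable frame $u$ at $\xi_0$, the $j$th component of $\Theta(P^{1/\eps})-J_k(u)$ is $O(\eps^{k-j+1/2})$ for $0\leq j\leq k$.
\item[(b)] Every good copy arises from exactly one match.
\end{enumerate}
\end{lemma}

\begin{proof}
For a true match we have $|\hat\ell-m_G(q)|=O(\eps^2)$, so $q\in Y_+$. For any copy with $q\in Y_+$, condition (W2) lets us choose $u$ so that $(q,P_u^\eps)\in N$. By Lemma~\ref{lem:taylor},
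\begin{equation}\label{eq:fit}
 \ell=\Psi(q,P_u^\eps)+O(\eps^{k+3}).
\end{equation}
For (a), compare~\eqref{eq:fit} with~\eqref{eq:copy}. Proposition~\ref{prop:model} gives $|P-P_u^\eps|=O(\delta)$. So the terms of degree $j+4$ in $P^{1/\eps}-P_u$ are $O(\delta\eps^{-j-2})=O(\eps^{k-j+1/2})$. Now apply $\Theta$.

For (b), a good copy is a component of the $r$-graph, and by (W2) its metric divided by $\eps$ is adapted. By Proposition~\ref{prop:bars}, each of its edges corresponds to exactly one entry of the list. These entries form a vector $\hat\ell=\ell+O(\eps^{k+3})$. It is a match by~\eqref{eq:fit}, since $q\in Y_-$ and $P_u^\eps=O(\eps^2)$.
\end{proof}

Write $\kappa=(j_k)_*(f^v\vol)$. Choose $1$-Lipschitz functions $\varphi_i\colon\J_k\to[-1,1]$ such that
\[
 \beta(\nu,\nu')=\sum_{i\geq1}2^{-i}\Big|\int\varphi_i\,d\nu-\int\varphi_i\,d\nu'\Big|
\]
metrizes weak convergence of finite measures. Theorem~\ref{thm:curvature} is contained in the following.

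\begin{proposition}\label{prop:rate}
There are random variables $Z_n$ with $\E Z_n\to0$ such that $\beta(\hat\kappa(\B),\kappa)\leq Z_n$ for every admissible $\B$. If $f$ is Lipschitz, then $\E Z_n=O(\lambda)$.
\end{proposition}

\begin{proof}
Fix $\varphi=\varphi_i$. Our bounds will be uniform in $i$. Let $U$ be the sum of $\varphi(j_k(\xi_0))$ over the copies of $G$ with $q\in Y$. By Lemma~\ref{lem:true}, the sum of $\varphi$ over the outputs of all matches differs from $U$ by at most $C(N_1+N_2+\eps^{1/2}N_3)$. Here $N_1$ counts the copies of graphs $H\neq G$ satisfying~\eqref{eq:copy}, $N_2$ counts the copies of $G$ with $q\in Y_+$ that are not good, and $N_3$ counts the good copies. None of these depends on $\B$.

Propositions~\ref{prop:disconnected} and~\ref{prop:connected} give $\E N_1=O(n\eps^\theta)$. After decreasing $\theta$, the set $Y_+\setminus Y_-$ has measure $O(\eps^\theta)$. Given a copy, the probability that another sample point is within $r$ of it is $O(\lambda)$. So~\eqref{eq:law} gives $\E N_2=O(n\lambda^{v-1}(\eps^\theta+\lambda))$ and $\E N_3=O(n\lambda^{v-1})$. The expectation of the whole error is therefore $O(n\lambda^v)$.

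Terms of $U$ with disjoint sets of sample indices are independent. There are $O(n^h)$ pairs of overlapping terms that involve $h\leq2v-1$ indices in all, and each has covariance $O(\eps^{d(h-1)})$. So $U$ has variance $O(n)$, and $\E|U-\E U|=O(\sqrt n)=O(n\lambda^v)$. Finally, by~\eqref{eq:law},
\[
 \frac{\E U}{n\lambda^{v-1}}=\int_M\varphi(j_k(\xi))f(\xi)\int_Y\prod_{x\neq0}f(\exp(\eps uq_x))\,dq\ d\!\vol(\xi)+O(\eps^2+n^{-1}).
\]
At each Lebesgue point $\xi$ of $f$, the inner integral tends to $\gamma f(\xi)^{v-1}$. If $f$ is Lipschitz the error is $O(\eps)$. By dominated convergence the right side tends to $\gamma\int\varphi\,d\kappa$. Divide by $\gamma$ and sum over $i$ with weights $2^{-i}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Take $k\geq\max(k_0,Ad)$. Let $\hat K$ be a median of the scalar curvatures of the outputs, divided by $d(d-1)$. By Propositions~\ref{prop:disconnected}, \ref{prop:connected} and~\ref{prop:rate}, with probability tending to one more than half of the matches are true. Then Lemma~\ref{lem:true}(a) gives $|\hat K-K|=O(\eps^{k+1/2})=o(n^{-A})$.
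\end{proof}

\subsection{Reconstructing the manifold}

We now follow the classical idea of using curvature invariants as coordinates. Let $S$ be the scalar curvature and $\Delta$ the Laplacian of $g$, and put
\[
 \Phi_g=(S,\Delta S,\dots,\Delta^{2d}S)\colon M\to\R^{2d+1}.
\]

\begin{lemma}\label{lem:generic}
On a closed manifold, $\Phi_g$ is an embedding for a $C^\infty$-open and dense set of metrics $g$.
\end{lemma}

\begin{proof}
Embeddings are open, so we need only prove density. The $1$-jet of $\Phi_g$ at a point is a function of the $(4d+3)$-jet of $g$ there. We claim that this function is a submersion. Under the variation $(1+t\phi)g$, the derivative of $\Delta^iS$ is $-(d-1)\Delta^{i+1}\phi$ plus a differential operator of order at most $2i+1$ applied to $\phi$. In normal coordinates $a$, take $\phi=|a|^{2i+2}$ and $\phi=a_l|a|^{2i+2}$ for $0\leq i\leq2d$ and $1\leq l\leq d$. Their effect on $S,dS,\Delta S,d\Delta S,\dots$ at the origin is triangular, with nonzero diagonal entries. This proves the claim.

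It follows that the jets of metrics at which $d\Phi_g$ is not injective form a finite union of submanifolds of codimension at least $d+2$. Likewise, the pairs of jets over distinct points at which the values of $\Phi_g$ agree form a submanifold of codimension $2d+1$. By the multijet transversality theorem~\cite[Chapter II]{GG}, applied to sections of the bundle of metrics, a dense set of metrics avoids both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
Take $k=k_0$, and note that $k\geq4d+1$. For a positive integer $\Lambda$, let $\mathcal C_\Lambda$ be the class of closed connected Riemannian $d$-manifolds $(M',g')$ with a probability density $f'$ that satisfy the following bounds:
\begin{enumerate}
\item[(i)] $|\nabla^jR|\leq\Lambda$ for $j\leq k+1$, the diameter is at most $\Lambda$, and the injectivity radius is at least $1/\Lambda$;
\item[(ii)] $|\Phi_{g'}(\xi)-\Phi_{g'}(\xi')|\geq\dist(\xi,\xi')/\Lambda$ for all $\xi,\xi'$;
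\item[(iii)] $f'$ is $\Lambda$-Lipschitz and $1/\Lambda\leq f'\leq\Lambda$.
\end{enumerate}
Each member has a measure $\kappa'=(j_k)_*(f'^{\,v}\vol)$. Given $\B$, find the least $\Lambda$ for which some member of $\mathcal C_\Lambda$ has $\beta(\kappa',\hat\kappa(\B))<\sqrt\lambda$, and return such a member. To make the choice measurable, take the first one in a fixed sequence whose measures are dense among those of $\mathcal C_\Lambda$. If there is no such $\Lambda$, return a round sphere.

Suppose that $\Phi_g$ is an embedding and that $f$ is positive and Lipschitz. Then $(M,g,f)$ lies in some $\mathcal C_{\Lambda_0}$. By Proposition~\ref{prop:rate} and Markov's inequality, with probability tending to one the returned space lies in $\mathcal C_{\Lambda_0}$ and has $\beta(\kappa',\kappa)<2\sqrt\lambda$. So it suffices to show that any sequence in $\mathcal C_{\Lambda_0}$ whose measures tend to $\kappa$ has a subsequence that is diffeomorphic to $M$ and converges to $(M,g,f)$.

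By (i) and the Cheeger--Gromov compactness theorem~\cite{HH}, a subsequence can be pulled back by diffeomorphisms to one closed manifold $M'$ so that the metrics converge in $C^{k+2}$ to a metric $g'$. By (iii) we may assume that the densities converge uniformly to a positive density $f'$. The limit has measure $\kappa$. By (ii), $\Phi_{g'}$ is a $C^1$ embedding.

Comparing supports gives $j_k(M')=j_k(M)$. The value of $\Phi$ and the matrix of inner products $\langle d\Phi^a,d\Phi^b\rangle$ are functions of the curvature $k$-jet. Hence $\Phi_{g'}$ and $\Phi_g$ have the same image, and $\psi=\Phi_g^{-1}\circ\Phi_{g'}$ is a $C^1$ diffeomorphism that preserves $j_k$. It therefore preserves these inner products. The forms $d\Phi^a$ span each cotangent space, so $\psi$ is an isometry. Since $j_k$ is injective, equality of the measures now gives $f'=f\circ\psi$. Lemma~\ref{lem:generic} completes the proof.
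\end{proof}

The same proof applies to every admissible bar code, so the reconstruction is stable under perturbations of size $r^{k+4}$.

\section{What short bars do not determine}

In this section we prove Theorem~\ref{thm:dichotomy}. The samples are uniform. In case (a) there need not be any map between $M$ and $M'$ with which to couple the points. We will instead compare the laws of the collections of clusters, using a Mayer expansion with values in a Banach algebra.

\subsection{Coupling the clusters}

\begin{proposition}\label{prop:coupling}
If $\kappa_k(M)=\kappa_k(M')$, then the samples can be coupled so that
\[
 d_B(\B_r(X_n),\B_r(X_n'))\leq n^2r^{k+4}
\]
with probability $1-O(n^{-1/2})$. The same bound holds for the short bars in every degree.
\end{proposition}

\begin{proof}
Let $\eta=n^2r^{k+4}$. We may assume that $\eta<r$, since no short bar is longer than $r$. Label each edge of the $r$-graph of a finite tuple $X$ by $\lfloor t/\eta\rfloor$, where $t$ is its length. A \emph{type} is an isomorphism class of connected labeled graphs. If two tuples have the same multiset of types of components, then by the stability theorem~\cite{EH} their short bar codes are within $\eta$ in every degree. So it suffices to show that the laws of these multisets differ by $O(n^{-1/2})$ in total variation.

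Let $\mathcal A$ be the commutative Banach algebra of summable functions on the countable monoid of finite multisets of types, with convolution as product. Let $\ba(X)\in\mathcal A$ be the point mass at the multiset of types of the components of $X$. Then $\ba_m=\E\,\ba(X_m)$ is the law of this multiset for $m$ points. Here $r$ and $\eta$ are held fixed as $m$ varies.

Consider the partitions $\pi$ of $X$ into blocks whose $r$-graphs are connected. The \emph{contact graph} of $\pi$ joins two blocks if some edge of the $r$-graph joins them. Define
\[
 \bb(X)=\sum_\pi\ \prod_{B\in\pi}\ba(B)\ \sum_\Gamma(-1)^{e(\Gamma)},
\]
where $\Gamma$ runs over the connected spanning subgraphs of the contact graph and $e(\Gamma)$ is the number of edges. Note that $\bb(X)$ depends only on the labeled $r$-graph. If instead $\Gamma$ runs over all spanning subgraphs, then only the partition into components contributes, and the sum is $\ba(X)$. Grouping by the components of $\Gamma$, we find that $\ba(X)$ is the sum of $\prod_i\bb(X^i)$ over all set partitions $\{X^i\}$ of $X$. With $\bb_m=\E\,\bb(X_m)$, independence gives the formal identity
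\begin{equation}\label{eq:mayer}
 \sum_{m\geq0}\frac{z^m}{m!}\ba_m=\exp\Big(\sum_{m\geq1}\frac{z^m}{m!}\bb_m\Big).
\end{equation}

By the tree-graph inequality~\cite{Penrose}, the signed sum over connected spanning subgraphs of a graph is at most its number of spanning trees in absolute value. Every pair consisting of $\pi$ and a spanning tree of its contact graph is obtained from a spanning tree of the $r$-graph by contracting some edges. So $\|\bb(X_m)\|\leq2^{m-1}\tau(X_m)$, where $\tau$ counts the spanning trees of the $r$-graph. Each of the $m^{m-2}$ trees on $m$ vertices is present with probability at most $(Cr^d)^{m-1}$. Hence
\begin{equation}\label{eq:tree}
 \frac{n^m}{m!}\,\E\|\bb(X_m)\|\leq Cn\,(Cnr^d)^{m-1}.
\end{equation}
Since $nr^d\to0$, the identity~\eqref{eq:mayer} holds in $\mathcal A$ at $z=n$. Also, the terms with $m>\log n$ in the exponent have total norm $O(n^{-1})$. The same is true for $M'$, whose quantities we mark with primes.

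Now let $m\leq\log n$. Choose uniformly random orthonormal frames $u$ of $M$ and $u'$ of $M'$. The laws of $J_k(u)$ and $J_k(u')$ are $O(d)$-invariant and have the same image in $\J_k$, so they are equal. Couple the frames so that $J_k(u)=J_k(u')$. We compute $\bb_m$ and $\bb_m'$ by placing the first point at the base of the frame and integrating over the normal coordinates of the others. Only connected tuples contribute, and they lie in the ball of radius $mr$. The two metrics have the same Taylor polynomial of degree $k+2$, and $\vol M=\vol M'$. So on this ball the two joint densities have ratio $1+O(m(mr)^{k+3})$, and corresponding distances differ by at most $\zeta=C(mr)^{k+4}$.

If the two labeled graphs differ, then for some pair of points $i,j$ the distance lies, in both metrics, within $\zeta$ of the set $(\eta\Z\cap[0,r])\cup\{r\}$. Given point $i$, this restricts point $j$ to a set of volume $O(r^d\zeta/\eta)$. To bound the probability that this happens and a given tree is present, root the tree at $i$ and integrate from the leaves. At $j$, use this restriction in place of the edge to its parent. This improves the earlier bound by a factor $O(\zeta/\eta)$. Summing over pairs, and including the smaller error from the densities, we obtain
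\[
 \frac{n^m}{m!}\|\bb_m-\bb_m'\|\leq Cn\,(Cnr^d)^{m-1}\,m^{k+6}\,\frac{r^{k+4}}\eta .
\]
So at $z=n$ the exponents in~\eqref{eq:mayer} for $M$ and $M'$ differ by an element of norm $O(n^{-1})$.

The left side of~\eqref{eq:mayer} has norm $e^n$ at $z=n$, and $\mathcal A$ is commutative. It follows that the two left sides differ by $O(e^n/n)$ in norm. Their terms for different $m$ have disjoint supports. Hence $\frac{n^n}{n!}\|\ba_n-\ba_n'\|=O(e^n/n)$, and Stirling's formula gives $\|\ba_n-\ba_n'\|=O(n^{-1/2})$.
\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
For (a), apply Proposition~\ref{prop:coupling} with $k$ so large that $n^2r^{k+4}\leq n^{-A}$.

For (b), choose $k\geq k_0$ with $\kappa_k(M)\neq\kappa_k(M')$. The measures $\vol(M)^{-v}\kappa_k(M)$ and $\vol(M')^{-v}\kappa_k(M')$ are also different, since equality of their total masses forces equality of the volumes. Choose $A$ with $n^{-A}\leq r^{k+4}$ for large $n$. If the two short bar codes are within $n^{-A}$, then $\B_r(X_n')$ is admissible for both samples. By Proposition~\ref{prop:rate}, the $\beta$-distance between the two measures is then at most $Z_n+Z_n'$. This has probability tending to zero under any coupling.

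Now let $M$ and $M'$ be analytic, and suppose that $\kappa_k(M)=\kappa_k(M')$ for all $k$. Then the volumes agree. Fix a frame $u$ of $M$. Since the supports agree, the sets of frames $u'$ of $M'$ with $J_k(u')=J_k(u)$ are nonempty. They are compact and nested, so they have a common element. In the corresponding normal coordinates the two metrics have the same Taylor series, and hence they agree near the origin. An isometry between connected open subsets of complete simply connected analytic Riemannian manifolds extends to a global isometry~\cite[Chapter VI, Corollary 6.4]{KN}. So the universal covers are isometric.

Conversely, suppose that $M$ and $M'$ have equal volumes and a common Riemannian universal cover $\widetilde M$. Let $\varphi$ be a continuous function on $\J_k$. Run the heat flow on $\widetilde M$ from the bounded function $\varphi\circ j_k$. The unique bounded solution is the lift of the solution on $M$, so it converges to the mean of $\varphi\circ j_k$ over $M$. For the same reason it converges to the mean over $M'$. The two means are therefore equal, and so $\kappa_k(M)=\kappa_k(M')$.
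\end{proof}

\end{document}
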